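# A short proof of optimality for the enumeration of referenced vertex orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum referenced vertex ordering problem (MIN REVORDER) asks for a vertex order in which every non-initial vertex has at least $L$ earlier neighbors, and as few of them as possible have fewer than $U$, where $U\ge L$. Omer and Mucherino showed that their enumeration algorithm returns an optimal completion of any feasible initial set. Their argument combines an exchange step, its iteration, and an invariant on the pending nodes. We prove the same theorem with one extremal choice and one chain of inequalities, without any auxiliary lemma. The proof also shows that, from a feasible initial set, the enumeration meets every inclusion-minimal set of partially-referenced vertices. Under their index priority rule, and with no other pruning, it meets each such set exactly once.

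**Key words.** Vertex ordering, Enumeration, Antimatroids, Distance geometry.

## 1. Introduction

Imagine a crew assembling a frame on a given foundation. A piece can be mounted once it touches $L$ pieces already in place, but it needs a temporary brace unless it touches at least $U$ of them. To save braces, the crew mounts for free whatever it can, and pays for a brace only when nothing else is possible. It then remains to decide which piece to brace.

Suppose that someone hands the crew an optimal plan. Whenever the crew is stuck, it can brace the first piece of the plan that is still missing. Everything that precedes this piece in the plan is already in place, so the piece can be mounted, and the plan needed a brace for it too. The crew therefore never pays for a brace that the plan avoids. This observation is the proof given in this note.

### 1.1. Formal definition of the problem and notations

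Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, and let $L\le U$ be positive integers. We fix an *initial set* $S\subseteq V$ with $|S|\ge L$, and list its vertices in an arbitrary order. (When several initial sets are allowed, each is treated separately.)

An *incomplete referenced order* is a sequence $\sigma$ of distinct vertices that starts with $S$, and in which every vertex outside $S$ is preceded by at least $L$ of its neighbors. Its length is $|\sigma|$, and we write $v\in\sigma$ when $v$ occurs in it. We use the following notations.

- The set $R_\sigma(v)$ of *references* of $v$ consists of the neighbors of $v$ that precede it in $\sigma$ if $v\in\sigma$, and of all its neighbors in $\sigma$ otherwise.
- The set of *partially-referenced* vertices of $\sigma$ is
$$P(\sigma)=\{v\in\sigma:\ v\notin S,\ |R_\sigma(v)|<U\}.$$
- The *cost* of $\sigma$ is $\Delta(\sigma)=|P(\sigma)|$.

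If $|\sigma|=n$, we say that $\sigma$ is *complete*, or that it is a *completion* of $S$. The set $S$ is *feasible* if it has a completion.

**Definition 1.1** (MIN REVORDER). Given $G$, $L$, $U$ and a feasible initial set $S$, find a completion of $S$ of minimum cost. Such a completion is called *optimal*.

### 1.2. State of the art and contribution statement

Referenced orders generalize the discretization orders of distance geometry, which can be found greedily when the dimension is fixed [4]. Their optimization is studied in [5] through integer and constraint programming, and is shown to be hard in [6]. Omer and Mucherino [7] introduced the general problem together with an enumeration algorithm, on which they built a branch-and-bound. Their Theorem 4.1 states that this enumeration returns an optimal completion of every feasible initial set. Our numbering and comparisons refer to the 2020 preprint of [7]. We have not compared with the text of the journal version.

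The proof in [7] works with the value $\Delta^*(\sigma)$ of a best completion of $\sigma$, and has three stages.

1. An optimal completion is rearranged to show that appending a vertex with at least $U$ references preserves $\Delta^*$ (Proposition 4.1).
2. This fact is iterated (Proposition 4.2).
3. An induction on the main loop shows that the minimum of the incumbent cost and of $\Delta^*$ over the pending nodes stays equal to the optimum.

We need none of these stages. We keep one completion fixed, never rearrange it, and compare *sets* of partially-referenced vertices instead of optimal values.

The devices we use are not new. Looking at the first element of one sequence that is missing from another is the standard exchange argument for antimatroids and their greedy algorithms; see Boyd and Faigle [1] and Kempner and Levit [3, Proposition 2.3]. The closest argument we know is the correctness proof of the Wavefront algorithm for zero forcing by Brimkov, Fast and Hicks [2, Theorem 4]. It takes a largest part of an optimal solution reached by the algorithm, and then extends it. Our contribution is to observe that, for MIN REVORDER, the first missing vertex settles feasibility and cost at the same time. No result from these papers is used below.

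Section 2 recalls the algorithm and proves the theorem. Section 3, which the theorem does not depend on, draws two further consequences from the proof.

## 2. The enumeration scheme for MIN REVORDER

### 2.1. Preliminary definitions

**Definition 2.1** (Candidates). Let $\sigma$ be an incomplete referenced order. A vertex $v\notin\sigma$ is a *full candidate* if $|R_\sigma(v)|\ge U$, and a *partial candidate* if $L\le |R_\sigma(v)|<U$. The set of partial candidates is $\mathrm{Partial}(\sigma)$. Appending a candidate $v$ to $\sigma$ gives an incomplete referenced order, written $[\sigma|v]$.

**Definition 2.2** (Propagation). The *propagation* $\Pi(\sigma)$ is obtained from $\sigma$ by appending full candidates, one at a time and chosen arbitrarily, until there is none.

Appending a candidate does not change the references of the vertices already placed. It therefore adds that candidate to $P$ if it is partial, and leaves $P$ unchanged if it is full.

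### 2.2. Enumeration of partial candidates

The procedure below is Algorithm 4 of [7].

```
input : a feasible initial set S
UB ← +∞;  Q ← {Π(S)}
while Q ≠ ∅ do
    remove any σ from Q
    if |σ| = n then
        if Δ(σ) < UB then  best ← σ;  UB ← Δ(σ)
    else
        for v ∈ Partial(σ) do  add Π([σ|v]) to Q
return best
```

**Algorithm 1.** The enumeration of Omer and Mucherino.

In a given execution, the orders that enter $Q$ are called *nodes*. They form a tree with *root* $\Pi(S)$, in which the orders $\Pi([\sigma|v])$ are the *children* of $\sigma$. This tree is finite, since a node has at most $n$ children and each is longer than its parent. Hence the algorithm stops, and it returns a cheapest complete node provided that there is one.

**Theorem 2.1.** *Let $S$ be a feasible initial set. In any execution of Algorithm 1, and for every completion $\tau$ of $S$, some complete node $\sigma$ satisfies $P(\sigma)\subseteq P(\tau)$. In particular, Algorithm 1 returns an optimal completion of $S$.*

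*Proof.* Let $\sigma$ be a longest node with $P(\sigma)\subseteq P(\tau)$. It exists because the root has no partially-referenced vertex.

Suppose that $\sigma$ is not complete, and let $v$ be the first vertex of $\tau$ that is missing from $\sigma$. Then $v\notin S$, and all the vertices that precede $v$ in $\tau$ are in $\sigma$. Moreover, $\sigma$ has no full candidate, since it results from a propagation. Therefore
$$L\ \le\ |R_\tau(v)|\ \le\ |R_\sigma(v)|\ <\ U. \tag{2.1}$$
This shows both that $v\in\mathrm{Partial}(\sigma)$ and that $v\in P(\tau)$. So $\Pi([\sigma|v])$ is a longer node whose set of partially-referenced vertices is $P(\sigma)\cup\{v\}\subseteq P(\tau)$, a contradiction.

Thus $\sigma$ is complete, and $\Delta(\sigma)\le\Delta(\tau)$. Taking $\tau$ optimal gives the last assertion. $\square$

**Remark 2.1.** The rearrangement that this proof avoids requires some care. The preprint's proof of Proposition 4.1 swaps a full candidate with the next vertex of an optimal completion. Take $L=1$, $U=2$, $S=\{a,b\}$ and the edges $ab,au,bu,aw,wx$. The order $(a,b,w,x,u)$ is optimal and $u$ is a full candidate after $(a,b)$, but swapping $u$ and $w$ leaves $x$ without a reference. The proposition is nevertheless true: one has to move $u$ forward and shift the vertices that it passes.

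## 3. Two extensions of the argument

### 3.1. Other objectives and directed graphs

The conclusions of [7] mention weighted objectives and directed graphs as possible extensions. The inclusion in Theorem 2.1 covers nonnegative vertex weights, and its proof covers directed graphs.

Call a set *minimal* if it is inclusion-minimal among the sets $P(\tau)$, where $\tau$ ranges over the completions of $S$.

**Corollary 3.1.** *Let $S$ be feasible. Every minimal set equals $P(\sigma)$ for some complete node $\sigma$. Moreover, let $f:2^V\to\mathbb R$ be nondecreasing for inclusion. If $\Delta(\sigma)$ is replaced by $f(P(\sigma))$ in Algorithm 1, then the algorithm returns a completion that minimizes $f(P(\cdot))$.*

*Proof.* The objective plays no role in the generation of nodes. Apply Theorem 2.1 to a completion $\tau$ such that $P(\tau)$ is the given minimal set, or such that $f(P(\tau))$ is minimum. $\square$

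The chain (2.1) involves a single vertex and does not use the symmetry of adjacency. The theorem and its corollary therefore hold, with the same proofs, when references are in-neighbors in a directed graph and each vertex has its own thresholds $L_v\le U_v$.

### 3.2. Breaking symmetries

The *index priority rule* of [7, Section 5.2] uses a fixed total order $<$ on $V$. It attaches to each node a set $\mathrm{Fixed}(\sigma)$, which is empty at the root. The child $\Pi([\sigma|v])$ is created only for $v\in\mathrm{Partial}(\sigma)\setminus\mathrm{Fixed}(\sigma)$, and it receives the set
$$\mathrm{Fixed}(\sigma)\cup\{u\in\mathrm{Partial}(\sigma):\ u<v\}.$$
Fixed vertices may still be appended during propagation. In [7], this rule is justified by a second rearrangement argument. Here it follows from (2.1).

**Proposition 3.1.** *Let $S$ be feasible, and run Algorithm 1 with the index priority rule and no other pruning. Then Theorem 2.1 still holds, and distinct nodes have distinct sets of partially-referenced vertices. In particular, every minimal set occurs at exactly one node, and this node is complete.*

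*Proof.* Given a completion $\tau$, let $\sigma$ be a longest node with
$$P(\sigma)\subseteq P(\tau)\subseteq V\setminus\mathrm{Fixed}(\sigma).$$
The root satisfies these inclusions, so $\sigma$ exists. If $\sigma$ is not complete, then (2.1) shows that $\mathrm{Partial}(\sigma)\cap P(\tau)$ is nonempty. Let $w$ be its smallest element for $<$. Since $w$ is not fixed, the child $\Pi([\sigma|w])$ is created. The vertices newly fixed in this child lie outside $P(\tau)$ by the choice of $w$. The child thus satisfies both inclusions and is longer than $\sigma$, a contradiction.

Now consider two distinct nodes. If one descends from the other, then their costs differ. Otherwise, their branches leave their last common ancestor through two partial candidates $u<v$. The vertex $u$ is partially-referenced throughout the first branch. In the second branch it is fixed, so it can only be appended as a full candidate. The two sets therefore differ. The last assertion follows as in Corollary 3.1. $\square$

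## 4. Conclusions

For a feasible initial set, the optimality of the enumeration of Omer and Mucherino reduces to the inequalities (2.1), applied to the first vertex of a completion that has not been placed yet. The same inequalities handle objectives that are nondecreasing in the set of partially-referenced vertices, directed graphs, and the index priority rule. The dominance rules and lower bounds of the branch-and-bound in [7] are not part of their Theorem 4.1, and we make no claim about them.
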